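# Limits of Preprocessing for Short Sample-Based Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

One sample-based abductive explanation can be computed in time linear in the size of the sample. This paper asks how much can be saved by preprocessing a sample with $n$ rows and $m$ boolean features, when explanations must be short.

For each fixed $\rho\ge1$, and for $(\ln n)^{\omega(1)}\le m\le n$, we determine the exponent of the worst-case number of rules needed to explain every instance within a factor $\rho$ of its optimum. For smallest explanations, this number is $m^{(1+o(1))\log_2 n}$.

For the factor $m^\varepsilon(1+\ln n)$, and without requiring subset-minimality, we give an index with query time $n^\beta$ and preprocessing time $n^{\beta+(1-\beta)/\varepsilon}$, up to factors polynomial in $m$. Its number of records has the optimal exponent among indexes that decode each answer from one stored record. Its preprocessing exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis. For $\varepsilon<1/2$, that exponent is within a factor of two of optimal for all algorithms under the 3-uniform hyperclique hypothesis.

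## 1 Introduction

Logic-based explainable AI justifies a prediction with a set of feature values that provably suffices for it [Shih *et al.*, 2018; Ignatiev *et al.*, 2019]. If the classifier is a black box, sufficiency can instead be required on a sample of its behavior [Cooper and Amgoud, 2023; Amgoud *et al.*, 2024]. The cost of an explanation then depends on the sample, which has to be large for the explanation to be credible.

Recent work [Marques-Silva *et al.*, 2025] finds one subset-minimal explanation in $\mathcal O(mn)$ time, for $n$ rows and $m$ features. It argues that this is optimal, since comparing the instance with the sample already takes that long. It also shows that finding a smallest explanation is NP-hard.

Both arguments concern a single instance. When one sample serves many instances, it can be preprocessed, and neither argument settles what is then possible. If size is ignored, $mn$ precomputed rules provide a subset-minimal explanation for every instance (see Section 3). Those explanations, however, carry no guarantee on their size.

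This paper quantifies the cost of such a guarantee. Features are boolean, and the instances to be explained need not belong to the sample.

First, the paper counts the rules needed to explain every instance within a fixed factor $\rho\geq1$ of its optimum. For $(\ln n)^{\omega(1)}\le m\le n$, the worst-case number is $m^{(1+o(1))\ln n/\psi(\rho)}$, where

$$\psi(\rho)=\begin{cases}\rho\ln2 & \text{if }1\le\rho\le2,\\ \rho\ln\rho-(\rho-1)\ln(\rho-1)&\text{if }\rho\ge2.\end{cases}\tag{1}$$

Thus quasi-polynomially many rules contain a smallest explanation of every instance, whereas polynomially many cannot guarantee any constant factor.

Second, for $0<\varepsilon<1$ and $0\le\beta<1$, the paper gives an index that returns sufficient sets of features within a factor $m^\varepsilon(1+\ln n)$ of the optimum. Up to factors polynomial in $m$, a query takes time $n^\beta$ and preprocessing takes time $n^{\beta+(1-\beta)/\varepsilon}$.

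Third, the paper proves lower bounds for this trade-off:

- An index that decodes each answer from one stored record of $B$ bits needs $n^{-o(1)}(n/B)^{1/\varepsilon}$ records in the worst case. This bound is unconditional, and our index matches it up to factors $n^{o(1)}m^{\mathcal O(1)}$.
- Under the combinatorial clique hypothesis, no combinatorial data structure has a smaller preprocessing exponent.
- Under the 3-uniform hyperclique hypothesis, and for $\varepsilon<1/2$, every data structure has preprocessing exponent at least $\beta+(1-\beta)/(2\varepsilon)$.
- Under the Strong Exponential Time Hypothesis (SETH), no fixed preprocessing exponent and fixed $\beta<1$ work for every $\varepsilon>0$.

Section 2 fixes the notation and the hypotheses. Section 3 counts rules. Section 4 presents the index and the lower bounds. Section 5 discusses earlier work and the origin of the techniques, and Section 6 lists what remains open.

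## 2 Preliminaries

**Samples.** The features are $[m]=\{1,\dots,m\}$, and feature space is $\{0,1\}^m$. We fix the class $c$ whose predictions are to be explained. The *rows* are the points of the sample whose prediction differs from $c$. They form a set $T$, with $n=|T|\ge1$. This is the reduced matrix of [Marques-Silva *et al.*, 2025].

An *instance* is any point $\mathbf v\notin T$. All such points must be catered for, because the black box might predict $c$ everywhere outside $T$.

**Explanations.** A set $\mathcal X\subseteq[m]$ is a *sample-based weak abductive explanation* (sbWAXp) of $\mathbf v$ if no row agrees with $\mathbf v$ on all of $\mathcal X$. An *sbAXp* is a subset-minimal sbWAXp. We write $\mathsf{opt}(\mathbf v)\ge1$ for the smallest size of an sbWAXp of $\mathbf v$.

An sbWAXp has *ratio* $\rho$ if its size is at most $\rho\cdot\mathsf{opt}(\mathbf v)$. It is *$\varepsilon$-short* if it has ratio $m^\varepsilon(1+\ln n)$. All our lower bounds hold for sbWAXps, and hence for sbAXps.

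Replacing a categorical feature by one indicator per value preserves $\mathsf{opt}$, and explanations translate back without growing. The upper bounds therefore extend to finite domains, with $m$ the total number of feature values.

**Rules.** A *term* is a conjunction of positive literals $x_i=1$ and negative literals $x_i=0$ on distinct features. At most $(3m)^\ell$ terms have length at most $\ell$. A *rule* is a term that no row satisfies. The sbWAXps of $\mathbf v$ are exactly the feature sets of the rules that $\mathbf v$ satisfies.

A rule can be shrunk to a subset-minimal one in $\mathcal O(mn)$ time, by running Algorithm 1 of [Marques-Silva *et al.*, 2025] on its columns.

**Hypotheses.** Consider an $h$-uniform hypergraph whose vertices form $K$ parts of size $N$. A *clique* is a set of vertices, at most one per part, all of whose $h$-subsets are edges. The $(K,h)$-clique problem asks whether there is a clique of size $K$.

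The following hypotheses refer to bounded-error randomized algorithms. Only Proposition 5 uses them.

- *Combinatorial clique* [Lincoln *et al.*, 2018, Hypothesis 1.3]: for no $K\geq 3$ and $\eta>0$ does a combinatorial algorithm solve $(K,2)$-clique in time $\mathcal O(N^{K-\eta})$. As usual, "combinatorial" is an informal restriction that excludes fast matrix multiplication.
- *3-uniform hyperclique* [Lincoln *et al.*, 2018, Hypothesis 1.4]: for no $K\ge4$ and $\eta>0$ does any algorithm solve $(K,3)$-clique in time $\mathcal O(N^{K-\eta})$.
- *SETH* [Impagliazzo and Paturi, 2001]: for every $\sigma>0$ there is an $h$ such that $h$-SAT on $\nu$ variables cannot be solved in time $2^{(1-\sigma)\nu}\nu^{\mathcal O(1)}$.

## 3 Compiling a Sample into Rules

**Definitions.** A *$\rho$-cover* of $T$ is a set of rules such that every instance $\mathbf v$ satisfies one of length at most $\rho\cdot\mathsf{opt}(\mathbf v)$. Since rules can be shrunk, requiring sbAXps does not change the size of a smallest cover. Let $\mathsf{rules}_\rho(m,n)$ be the maximum of that size over all $T$ with $m$ features and at most $n$ rows.

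Without the length condition, a folklore argument gives few rules. The shortest prefix of $\mathbf v$ that is not a prefix of any row is a rule. It arises from a prefix of a row by flipping the last bit, so there are at most $mn$ such rules. If they are shrunk in advance and attached to a trie of the rows, one sbAXp of any instance is retrieved in $\mathcal O(m)$ time.

**Example 1.** *Let $b\ge3$. The features are the pairs $(j,e)$ with $j\in\{1,2\}$ and $e\in\{0,1\}^b$. For each $j$, $i\in[b]$ and $y\in\{0,1\}$, one row has its 1s exactly at the features $(j,e)$ with $e_i=y$. Consider the $4^b$ instances that have exactly two 1s, at some $(1,a_1)$ and $(2,a_2)$.*

*The only sbWAXp of size at most 2 of such an instance consists of its two 1s. Hence a 1-cover needs at least $4^b$ rules, although $mn=8b2^b$.*

*In contrast, let $\bar e$ be the complement of $e$. Setting $(1,e),(1,\bar e),(2,e),(2,\bar e)$ to 0 gives a rule. Three such rules, taken from disjoint pairs $\{e,\bar e\}$, explain all of these instances with ratio 2.*

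**Split-and-fan trees.** Both of our upper bounds use the following trees. Each node has a term $\pi$, which is empty at the root, and the set $R$ of rows that satisfy $\pi$.

For $R\neq\emptyset$, let $\boldsymbol\mu$ be the coordinatewise majority of $R$, with ties broken arbitrarily. Note that $\boldsymbol\mu$ satisfies $\pi$. Define

$$R_i=\{\mathbf u\in R: u_i\ne\mu_i\},\qquad g=\max_i|R_i|\le|R|/2 .$$

The node can be expanded in two ways.

- A *split* requires $g\ge1$. It picks $i$ with $|R_i|=g$ and creates the children $\pi\wedge(x_i=0)$ and $\pi\wedge(x_i=1)$. They partition $R$, and each has at most $|R|-g$ rows.
- A *fan* creates the child $\pi\wedge(x_i=1-\mu_i)$ for each feature $i$ absent from $\pi$. Each child has at most $g$ rows. The point $\boldsymbol\mu$ is the *exception* of the fan.

Expanded nodes are *internal*, and the others are *leaves*. Every step fixes a new feature, so there are at most $m+1$ levels.

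An instance $\mathbf v$ descends from the root. At a split, it follows its own value. At a fan, it stops if $\mathbf v=\boldsymbol\mu$, and otherwise follows the first $i$ with $v_i\ne\mu_i$. It satisfies the term of every node that it visits.

**Number of rules.** Let $\Phi(\ell,k)=\sum_{i=0}^k\binom\ell i$. Then $\Phi(\ell,0)=\Phi(0,k)=1$ and, for $\ell,k\ge1$,

$$\Phi(\ell,k)=\Phi(\ell-1,k)+\Phi(\ell-1,k-1).\tag{2}$$

**Proposition 1.** *Let $\rho\ge1$, let $k\ge1$ be an integer, and let $\ell=\lfloor\rho k\rfloor$.*

*(i) If $n<\Phi(\ell,k)$, then $\mathsf{rules}_\rho(m,n)\le n(3m)^{k+1}$.*

*(ii) If $m\ge k$ and $n\ge k\lceil \exp(k\psi(\rho))(\ell+1)\ln(3m)\rceil$, then $\mathsf{rules}_\rho(m,n)\ge\lfloor m/k\rfloor^k$.*

*Proof.* (i) We build a tree in which each node has a budget $(\ell',k')$ satisfying $|R|<\Phi(\ell',k')$. The root has budget $(\ell,k)$. A node with $R=\emptyset$ is a leaf. At any other node $\Phi(\ell',k')\ge2$, and so $\ell',k'\ge1$.

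If $g\ge\Phi(\ell'-1,k'-1)$, we split and give both children the budget $(\ell'-1,k')$. This is valid by (2). Otherwise we fan and give each child the budget $(\ell'-1,k'-1)$. This is valid because each child has at most $g$ rows. The term of every leaf is then a rule of length at most $\ell$.

Give each node the weight $|R|\,m^{k'}$. In both cases, the children together weigh no more than their parent. Thus each level weighs at most $nm^k$. An internal node weighs at least $m$, so there are at most $(m+1)nm^{k-1}$ internal nodes. Each accounts for at most $m+1$ leaves and exceptions.

The cover consists of all rules of length at most $k$, the terms of the leaves, and one shortest rule for each exception that is an instance.

An instance with $\mathsf{opt}(\mathbf v)\le k$ receives a shortest rule, and so does an exception. Every other instance reaches a leaf, whose rule has length at most $\rho k<\rho\cdot\mathsf{opt}(\mathbf v)$. The cover has size at most $(3m)^k+4nm^{k+1}\le n(3m)^{k+1}$.

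(ii) Call a term *light* if it has length at most $\ell$ and at most $k$ positive literals. Let $\delta=\min(1/2,1/\rho)$, and draw a point whose bits are independently 1 with probability $\delta$. Since $\delta\le1-\delta$, the point satisfies a given light term with probability at least

$$\delta^k(1-\delta)^{(\rho-1)k}=\exp(-k\psi(\rho)).$$

Draw $\lceil \exp(k\psi(\rho))(\ell+1)\ln(3m)\rceil$ such points. The probability that some light term is satisfied by none of them is at most $(3m)^\ell(3m)^{-\ell-1}<1$. Hence there is a set $U$ of at most that many points such that every light term is satisfied by a point of $U$.

Partition the features into $k$ blocks, each of size at least $\lfloor m/k\rfloor$. For each $\mathbf u\in U$ and each block, put in $T$ the point obtained from $\mathbf u$ by setting that block to 0. Then $|T|\le n$.

Let $\mathbf v$ have exactly one 1 in each block. Every row is 0 on a whole block. So $\mathbf v$ is an instance, its $k$ positive literals form a rule, and $\mathsf{opt}(\mathbf v)\le k$. A $\rho$-cover therefore contains a rule $\pi$ of length at most $\ell$ that $\mathbf v$ satisfies. This rule is light, so some $\mathbf u\in U$ satisfies it.

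If $\pi$ had no positive literal in some block, then setting that block of $\mathbf u$ to 0 would give a row that satisfies $\pi$. Hence $\pi$ contains all $k$ positive literals of $\mathbf v$, and so it determines $\mathbf v$. There are at least $\lfloor m/k\rfloor^k$ choices of $\mathbf v$. □

The two bounds meet in the exponent.

**Proposition 2.** *Fix $\rho\ge1$. If $n\to\infty$ and $(\ln n)^{\omega(1)}\le m\le n$, then*

$$\mathsf{rules}_\rho(m,n)=m^{(1+o(1))\ln n/\psi(\rho)}.$$

*Proof.* Let $\ell=\lfloor\rho k\rfloor$. If $\rho\le2$, then $k\ge\ell/2$ and $\Phi(\ell,k)\ge2^{\ell-1}$. If $\rho>2$, then Stirling's formula gives $\Phi(\ell,k)\ge\binom\ell k=\exp(k\psi(\rho)-\mathcal O(\ln k))$. In both cases, Proposition 1(i) applies for some $k=(1+o(1))\ln n/\psi(\rho)$. As $m\to\infty$, its bound is $m^{(1+o(1))k}$.

Since $m\le n$, Proposition 1(ii) applies for some $k=(1-o(1))\ln n/\psi(\rho)$. As $k=m^{o(1)}$, its bound is $m^{(1-o(1))k}$. □

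For example, the number of rules is $m^{(1+o(1))\log_2n}$ for smallest sbAXps, and $m^{(1/2+o(1))\log_2n}$ for ratio 2. The upper bound concerns size only. Finding a shortest rule for an exception is an instance of the NP-hard problem.

## 4 Algorithms & Complexity Results

A data structure can do more than retrieve a stored rule. For example, it can inspect part of the sample at query time. This section first exploits that freedom and then bounds what it can achieve.

### 4.1 Algorithms

**Greedy completion.** Suppose that $\mathbf v$ satisfies a term with row set $R$. The greedy set-cover heuristic [Johnson, 1974] extends the term to a rule. It repeatedly adds the literal of $\mathbf v$ that is falsified by the most remaining rows.

Every row differs from $\mathbf v$ somewhere on a smallest sbWAXp. So each step removes at least a fraction $1/\mathsf{opt}(\mathbf v)$ of the remaining rows. With one counter per feature, the total time is $\mathcal O(m|R|)$.

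**An index for short explanations.** The index is a split-and-fan tree with two parameters, $\lambda$ and $Q$:

1. A node with $|R|<Q$ is a leaf, and it stores pointers to its rows.
2. Any other node is split if $g\ge|R|/\lambda$, and is fanned otherwise.
3. If the exception of a fan is not a row, the greedy completion for that exception is stored.

A query descends the tree. If it stops at an exception, it returns the stored answer. If it reaches a leaf, it runs greedy completion there.

**Proposition 3.** *Let $2\le\lambda\le m$, $1\le Q\le n$ and $s=\ln m/\ln\lambda$. The index has $\mathcal O(m^2(n/Q)^s)$ nodes and is built in time $\mathcal O(m^2Q(n/Q)^s)$. For every instance $\mathbf v$, it returns in time $\mathcal O(m^2+mQ)$ an sbWAXp of size at most $1+\max(\lambda,\mathsf{opt}(\mathbf v))\ln n$.*

*Proof.* Let $\Lambda=\max(\lambda,\mathsf{opt}(\mathbf v))$. A split multiplies the number of rows by at most $1-1/\lambda$, and a fan by at most $1/2$. Hence every literal, whether it comes from the tree or from greedy completion, multiplies that number by at most $1-1/\Lambda$. A literal is added only while some row remains. An answer of size $j$ therefore satisfies $1\le n(1-1/\Lambda)^{j-1}$, which gives the size bound.

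Give each node the weight $|R|^s$. The children of a split weigh no more than their parent in total, since $s\ge1$. The children of a fan weigh at most $m(|R|/\lambda)^s=|R|^s$ in total. Thus each level weighs at most $n^s$.

Internal nodes have $|R|\ge Q$. So a level has at most $(n/Q)^s$ of them, and their row sets have total size at most $n^s/Q^{s-1}$. Expanding a node creates at most $m$ children and takes $\mathcal O(m|R|)$ time, including the work for its exception. Summing over the levels gives the bounds on size and preprocessing.

A query spends $\mathcal O(m)$ time per level and $\mathcal O(mQ)$ time at a leaf. □

For $Q=1$, the answer depends only on the node where the query stops. Shrinking all these answers in advance makes them sbAXps, and the preprocessing time becomes $\mathcal O(m^3n^{s+1})$.

Call a data structure an *$(\alpha,\beta)$-index* if, for some constant $C$, it has preprocessing time $\mathcal O(m^Cn^\alpha)$ and query time $\mathcal O(m^Cn^\beta)$. Fix $0<\varepsilon<1$ and $0\le\beta<1$. Taking $\lambda=m^\varepsilon$ and $Q=n^\beta$ gives a deterministic $(\alpha,\beta)$-index for $\varepsilon$-short explanations, with

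$$\alpha=\beta+\frac{1-\beta}{\varepsilon}.\tag{3}$$

(If $m^\varepsilon<2$, then feature space has constant size and a table suffices.)

### 4.2 Complexity Results

**Record indexes.** A *decoder* maps a string of $B$ bits, called a *record*, and a point $\mathbf v$ either to a set of features or to "pass". It may be any function that does not depend on $T$.

A record is *sound* for $T$ if, on every instance $\mathbf v$, the decoder either passes or returns an sbWAXp of $\mathbf v$. A *record index with ratio $\rho$* is a set of sound records such that every instance obtains an sbWAXp with ratio $\rho$ from at least one of them. Finding that record is free of charge.

The index of Proposition 3 has this form. A record holds either the term and the rows of a leaf, or the stored rule of an exception. The decoder passes unless $\mathbf v$ satisfies the term. For $\varepsilon$-short explanations, this gives $\mathcal O(m^2(n/Q)^{1/\varepsilon})$ records of $\mathcal O(mQ)$ bits.

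Proposition 1(ii) gives no lower bound in this model, because the instruction "return the 1s of $\mathbf v$" explains all of its hard instances. We use random rows instead.

For integers $2\le p\le q$, call a set $A'\subseteq[q]^k$ *$p$-ary* if every node in the trie of its members has at most $p$ children.

**Lemma 1.** *Let $r=\ln q/\ln p$. Every $A\subseteq[q]^k$ has a $p$-ary subset of size at least $(|A|/2^k)^{1/r}$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $A_e$ be the set of suffixes of the members of $A$ that start with $e$. Relabel the symbols so that $|A_1|\ge\dots\ge|A_q|$, and put $G=\sum_{e\le p}|A_e|^{1/r}$.

Since $r\ge1$, we have $\sum_{e\le p}|A_e|\le G^r$. For $e>p$, we have $|A_e|\le(G/p)^r=G^r/q$. Hence $|A|\le2G^r$.

Applying the induction hypothesis to $A_1,\dots,A_p$ gives a $p$-ary subset of $A$ of size at least $2^{-(k-1)/r}G\ge(|A|/2^k)^{1/r}$. □

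**Proposition 4.** *Let $k\ge1$ and $2\le p\le q$ be integers with $100q^2\le\exp((q-1)/p)$. Put $m=kq$, $n=p^k$ and $r=\ln q/\ln p$. For every decoder with $B$-bit records, there is a set of $n$ rows on $m$ features for which every record index with ratio $p-1$ has at least*

$$\frac18\left(\frac{n}{15^k(B+3)}\right)^{r}$$

*records.*

*Proof.* The features are the pairs in $[k]\times[q]$. For $\mathbf a\in[q]^k$, let $\mathbf v_{\mathbf a}$ have its 1s exactly at $(1,a_1),\dots,(k,a_k)$. Let $\mathcal D$ be the distribution on points in which each bit is independently 1 with probability $1/p$.

For a record $w$, let $A_w$ be the set of $\mathbf a$ for which the decoder, given $w$ and $\mathbf v_{\mathbf a}$, returns a set $\mathcal X_{\mathbf a}$ of size at most $(p-1)k$. Let $Z_w$ be the set of points that agree with $\mathbf v_{\mathbf a}$ on $\mathcal X_{\mathbf a}$ for some $\mathbf a\in A_w$. Neither set depends on the rows.

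*Step 1: a record that answers many instances excludes many points.* Let $A'\subseteq A_w$ be given by Lemma 1. For $\mathbf a\in A'$, let $E_{\mathbf a}$ be the set of points that have:

- a 1 at each of the $k$ features $(j,a_j)$;
- a 0 at every other feature of $\mathcal X_{\mathbf a}$;
- a 0 at every $(j,e)$ such that $e\ne a_j$ and $(a_1,\dots,a_{j-1},e)$ is a prefix of a member of $A'$.

Then $E_{\mathbf a}\subseteq Z_w$. The conditions are consistent, and they prescribe at most $2k(p-1)$ zeros. Since $(1-1/p)^{p-1}\ge\exp(-1)$, we get $\mathcal D(E_{\mathbf a})\ge\exp(-2k)/n$.

Suppose that $\mathbf a,\mathbf a'\in A'$ first differ at position $j$. Then feature $(j,a_j)$ is 1 throughout $E_{\mathbf a}$ and 0 throughout $E_{\mathbf a'}$. So the sets $E_{\mathbf a}$ are pairwise disjoint, and

$$\mathcal D(Z_w)\ge\frac{\exp(-2k)}{n}\left(\frac{|A_w|}{2^k}\right)^{1/r}.\tag{4}$$

*Step 2: choosing the rows.* Draw $n$ rows independently from $\mathcal D$. Call $\mathbf a$ *good* if no row has a 1 at all of $(1,a_1),\dots,(k,a_k)$.

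Each $\mathbf a$ is good with probability $(1-1/n)^n\ge1/4$. By Markov's inequality, applied to the fraction of tuples that are not good, at least $q^k/8$ tuples are good with probability at least $1/7$.

We exclude three events:

- Two rows coincide. This has probability at most $n^2\exp(-kq/p)=(p^2\exp(-q/p))^k\le1/100$.
- Some $\mathbf v_{\mathbf a}$ is a row. This has probability at most $n\,((q/p)(1-1/p)^{q-1})^k\le(q\exp(-(q-1)/p))^k\le1/100$.
- Some record $w$ has $\mathcal D(Z_w)>(B+3)/n$, yet no row lies in $Z_w$. This has probability at most $2^B\exp(-B-3)<1/20$.

These probabilities sum to less than $1/7$. We can therefore fix rows for which at least $q^k/8$ tuples are good and none of the three events occurs.

*Step 3: counting.* Every $\mathbf v_{\mathbf a}$ is now an instance. If $w$ is sound, then no row lies in $Z_w$, and so $\mathcal D(Z_w)\le(B+3)/n$. Using (4), $r\ge1$ and $2\exp(2)<15$, we obtain

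$$|A_w|\le\big(15^k(B+3)\big)^r.$$

If $\mathbf a$ is good, then $\mathsf{opt}(\mathbf v_{\mathbf a})\le k$, and so $\mathbf a\in A_w$ for some record $w$ of the index. There are at least $q^k/8=n^r/8$ good tuples, and the bound follows. □

**Corollary 1.** *Fix $0<\varepsilon<1$ and $\eta>0$. There are infinitely many pairs $(m,n)$ with $m\le n^\eta$ for which the following holds. For every $1\le B\le n$ and every decoder with $B$-bit records, some set of $n$ rows requires at least $n^{-o(1)}(n/B)^{1/\varepsilon}$ records for $\varepsilon$-short explanations.*

*Proof.* Fix an integer $k>1/(\varepsilon\eta)$, let $q\to\infty$, and set $p=1+\lceil(kq)^\varepsilon(1+k\ln q)\rceil$. Then $p=q^{\varepsilon+o(1)}$, so Proposition 4 applies for large $q$. Moreover, $p-1\ge m^\varepsilon(1+\ln n)$, $r=1/\varepsilon-o(1)$ and $m=n^{1/(\varepsilon k)+o(1)}$. □

Since $\eta$ is arbitrary, no factor polynomial in $m$ can compensate for a smaller exponent.

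The corollary also covers deterministic data structures with $M$ cells of $W$ bits whose queries read at most $t$ cells. Take as records all $t$-tuples of stored cells, together with their addresses. The decoder simulates the query and passes if it needs a missing cell. The corollary then bounds $M^t$ from below, with $B=t(W+\lceil\log_2M\rceil)$. This is informative only for small $t$, so we turn to conditional bounds.

**Arbitrary indexes.** From now on, an index may be randomized. Its time bounds must always hold, and each fixed query must be answered correctly with probability at least $2/3$.

**Lemma 2.** *Let $0<\theta<1$, $0\le\beta<1$ and $0\le\alpha<\beta+(1-\beta)/\theta$. There is a $\sigma\in(0,1)$, depending only on $\alpha,\beta,\theta$, such that the following holds for every integer $h\ge2$. If an $(\alpha,\beta)$-index returns $\varepsilon$-short explanations for $\varepsilon=\theta/(h-1)$, then for infinitely many $K$ the $(K,h)$-clique problem can be solved in time $\mathcal O(N^{(1-\sigma)K})$.*

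*Proof.* Write $K=k+t$, where the constants $k\ge h$ and $t\ge1$ are chosen at the end. Identify each part with $[N]$, and assume that $N$ is large.

A tuple $\mathbf a\in[N]^k$ selects one vertex from each of the first $k$ parts, and $\mathbf b\in[N]^t$ does so for the remaining parts. Let $J$ range over the $(h-1)$-subsets of $[k]$, and let $\mathbf a_J$ be the restriction of $\mathbf a$ to $J$. An $h$-subset of $(\mathbf a,\mathbf b)$ that meets $\mathbf b$ has at most $h-1$ vertices in $\mathbf a$. Therefore,

$$(\mathbf a,\mathbf b)\text{ is a clique}\iff \mathbf a\text{ and all }(\mathbf a_J,\mathbf b)\text{ are cliques}.\tag{5}$$

*The sample.* Take a prime $p=\Theta(N^\theta\ln^2N)$, and let $D=\lceil1/\theta\rceil$. Since $p^D\ge N$, there are distinct polynomials $f_1,\dots,f_N$ over $\mathbb Z_p$ of degree less than $D$.

The features are the pairs $(J,\mathbf e)$ with $\mathbf e\in[N]^J$, so that $m=\binom k{h-1}N^{h-1}$. For each $\mathbf b\in[N]^t$, $z\in\mathbb Z_p$ and $\mathbf y\in\mathbb Z_p^k$, we create a row $\mathbf u(\mathbf b,z,\mathbf y)$. It has a 1 at $(J,\mathbf e)$ exactly when

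$$(\mathbf e,\mathbf b)\text{ is a clique, and }f_{e_j}(z)=y_j\text{ for all }j\in J.$$

After duplicates are removed, $n\le N^tp^{k+1}$.

For $\mathbf a\in[N]^k$, let $\mathbf v_{\mathbf a}$ have its 1s exactly at the features $(J,\mathbf a_J)$. Define the threshold

$$\tau=\binom k{h-1}m^\varepsilon(1+\ln n)=\mathcal O(N^\theta\ln N).$$

For large $N$, we have $\tau<p/D$.

*The gap.* Let $\mathbf a$ be a clique. Suppose first that no $\mathbf b$ extends it to a clique of size $K$. By (5), no row has a 1 at every $(J,\mathbf a_J)$. Thus $\mathbf v_{\mathbf a}$ is an instance with $\mathsf{opt}(\mathbf v_{\mathbf a})\le\binom k{h-1}$, and a correct answer has size at most $\tau$.

Suppose instead that $(\mathbf a,\mathbf b)$ is a clique. For each $z\in\mathbb Z_p$, consider the row

$$\mathbf u_z=\mathbf u\big(\mathbf b,z,(f_{a_1}(z),\dots,f_{a_k}(z))\big).$$

Each $\mathbf u_z$ has a 1 wherever $\mathbf v_{\mathbf a}$ does. Any other feature $(J,\mathbf e)$ has $e_j\neq a_j$ for some $j\in J$. It separates $\mathbf u_z$ from $\mathbf v_{\mathbf a}$ only if $f_{e_j}(z)=f_{a_j}(z)$, which holds for fewer than $D$ values of $z$.

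An sbWAXp must separate $\mathbf u_z$ from $\mathbf v_{\mathbf a}$ for all $p$ values of $z$. Hence either $\mathbf v_{\mathbf a}$ is a row, or each of its sbWAXps has size at least $p/D>\tau$.

*The algorithm.* Build the rows, a trie that stores them, and the index. Go through all cliques $\mathbf a\in[N]^k$. Accept if some $\mathbf v_{\mathbf a}$ is a row or receives an answer of size greater than $\tau$, and reject otherwise.

For a randomized index, decide each comparison with $\tau$ by a majority vote over $\mathcal O(k\ln N)$ independently built copies. A union bound over the $N^k$ tuples then gives bounded error.

*The running time.* Choose $\gamma\in(\beta,1)$ such that $\alpha<\alpha^*$, where $\alpha^*=\gamma+(1-\gamma)/\theta$. Note that $\alpha^*>1$. Put $L=\theta k/(1-\gamma)$ and $t=\lceil\gamma L\rceil$. In what follows, the $\mathcal O(1)$ terms do not depend on $k$. We have

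$$K=\alpha^*L+\mathcal O(1),\qquad n\le N^{L+\mathcal O(1)},\qquad m\le N^{\mathcal O(1)}.$$

Building the rows takes time $N^{L+\mathcal O(1)}$, and preprocessing takes time $N^{\alpha L+\mathcal O(1)}$. The queries take time $N^{k+\beta L+\mathcal O(1)}$ in total, where $k+\beta L=(\alpha^*-\gamma+\beta)L$.

Let $\alpha'=\max(1,\alpha,\alpha^*-\gamma+\beta)$, which is less than $\alpha^*$. The total time is $N^{(\alpha'/\alpha^*)K+\mathcal O(1)}$. So $\sigma=(1-\alpha'/\alpha^*)/2$ works for all sufficiently large $k$. □

**Proposition 5.** *Let $0\le\beta<1$ and $\alpha\ge0$.*

*(i) Assume the combinatorial clique hypothesis, and let $0<\varepsilon<1$. Every combinatorial $(\alpha,\beta)$-index for $\varepsilon$-short explanations has $\alpha\ge\beta+(1-\beta)/\varepsilon$.*

*(ii) Assume the 3-uniform hyperclique hypothesis, and let $0<\varepsilon<1/2$. Every $(\alpha,\beta)$-index for $\varepsilon$-short explanations has $\alpha\ge\beta+(1-\beta)/(2\varepsilon)$.*

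*(iii) Assume SETH. There is an $\varepsilon>0$, depending on $\alpha$ and $\beta$, for which no $(\alpha,\beta)$-index returns $\varepsilon$-short explanations.*

*Proof.* For (i), apply Lemma 2 with $h=2$ and $\theta=\varepsilon$. The reduction uses no matrix multiplication. For (ii), apply it with $h=3$ and $\theta=2\varepsilon$.

For (iii), fix $\theta\in(0,1)$ with $\alpha<\beta+(1-\beta)/\theta$, and let $\sigma$ be given by Lemma 2. Let $h$ be given by SETH for this $\sigma$. Suppose that an index exists for $\varepsilon=\theta/(h-1)$, and take a value $K$ from the lemma with $(1-\sigma)K\ge h$.

Given an $h$-CNF on $\nu$ variables, divide the variables into $K$ groups of size $\lceil\nu/K\rceil$, adding dummy variables if needed. The vertices of each part are the $N=2^{\lceil\nu/K\rceil}$ assignments to one group. A set of $h$ vertices from distinct parts is an edge if it satisfies every clause whose variables lie in those groups.

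The cliques of size $K$ are exactly the satisfying assignments. The hypergraph is built in time $N^h\nu^{\mathcal O(1)}$. So the formula is decided in time $2^{(1-\sigma)\nu}\nu^{\mathcal O(1)}$, which contradicts the choice of $h$. □

The reduction reads only the size of each answer. Proposition 5 therefore also applies to indexes that merely estimate $\mathsf{opt}(\mathbf v)$ from above within the same factor.

**Summary.** Table 1 collects the bounds.

| Guarantee | Quantity | Upper bound | Lower bound | Assumption |
|---|---|---|---|---|
| Fixed ratio $\rho$ | Rules | $m^{(1+o(1))\ln n/\psi(\rho)}$ | same | none |
| $\varepsilon$-short | Records of $\mathcal O(mQ)$ bits | $(n/Q)^{1/\varepsilon}$ | same | none |
| $\varepsilon$-short | $\alpha$, combinatorial indexes | $\beta+\frac{1-\beta}{\varepsilon}$ | same | combinatorial clique |
| $\varepsilon$-short, $\varepsilon<1/2$ | $\alpha$, all indexes | $\beta+\frac{1-\beta}{\varepsilon}$ | $\beta+\frac{1-\beta}{2\varepsilon}$ | 3-uniform hyperclique |

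Table 1: Worst-case cost of short explanations. The first line assumes $(\ln n)^{\omega(1)}\le m\le n$. The second omits factors $n^{o(1)}m^{\mathcal O(1)}$.

## 5 Related Work

**Explanations and rules.** Sample-based abductive explanations are due to [Cooper and Amgoud, 2023]. The closest work is [Marques-Silva *et al.*, 2025], whose bounds concern one instance at a time. Small explanations over a dataset are also studied in [Rudin and Shaposhnik, 2023; Bassan *et al.*, 2026]. In [Amgoud *et al.*, 2024], a decision tree is fitted to the sample in order to make explanations mutually consistent. We know of no earlier trade-off between preprocessing and the size of sample-based explanations.

A cover is a DNF for a function with $n$ zeros. The number of terms in such DNFs is a classical subject; see [Mubayi *et al.*, 2006] and its references. Narrow decision lists can be compressed if errors are allowed on a small fraction of the inputs [Lovett *et al.*, 2020]. Proposition 2 differs in requiring a nearly shortest term at every instance.

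**Data structures.** Testing whether a given set is an sbWAXp is the partial match problem, for which cell-probe lower bounds are known [Pătraşcu, 2011; Wang and Yin, 2014; Yin, 2016]. Trade-offs for hashing-based subset search appear in [Ahle and Knudsen, 2020]. Hardness of testing does not by itself imply hardness of finding, as the trie of Section 3 shows.

**Techniques.** Several ingredients come from earlier work.

- Majority points are used in test theory and in query learning [Moshkov, 1983; Hegedüs, 1995].
- Branching on a frequency threshold, with a quasi-polynomial count, recalls [Fredman and Khachiyan, 1996].
- The budgets $\Phi$ are binomial weights, as in [Cesa-Bianchi *et al.*, 1996].
- The set $U$ in Proposition 1(ii) is a standard lopsided universal set [Fomin *et al.*, 2016].
- The weight $|R|^s$ follows the analysis of $\ell_\infty$ near-neighbor search in [Indyk, 2001]. That structure was proved optimal among decision trees by an isoperimetric argument [Andoni *et al.*, 2008], and inequality (4) plays the corresponding role here.
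- Record indexes resemble the certificates of [Wang and Yin, 2014]. The union bound over records is Occam's razor [Blumer *et al.*, 1987].
- Error-correcting codes are an established source of gaps in fine-grained reductions [Abboud *et al.*, 2017; Karthik and Livni-Navon, 2021].

## 6 Conclusions & Research Directions

Preprocessing removes the need to scan the sample for each explanation, at a cost governed by how short the explanations must be. This paper determines the exponent of that cost for sets of rules and for record indexes. Under the combinatorial clique hypothesis, it also does so for combinatorial data structures.

Three questions remain open. For unrestricted data structures, a factor of at most two separates Proposition 5(ii) from (3), and fast matrix multiplication might improve the upper bound. Making the answers of the index subset-minimal costs an extra factor $n$ when $Q=1$, and we do not know whether this is necessary. Finally, all the bounds are worst-case, and the size of split-and-fan trees on real datasets has not been measured.
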